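\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}^{is}}
\newcommand{\ph}{\hat{\bm p}_n}
\newcommand{\pj}{\hat{\bm p}_n^{\backslash[j]}}
\newcommand{\est}{\hat{\bm\phi}_n}
\newcommand{\bh}{\hat\beta_n}
\newcommand{\CV}{\widehat{CV}}

\title{\bf Grenander--Stone estimator: a short proof of consistency and of the
$\sqrt n$-rate over a general directed acyclic graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Grenander--Stone estimator mixes the empirical distribution with its
isotonic regression, with a weight chosen by leave-one-out cross-validation.
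Pastukhov proved that it is strongly consistent and converges at rate $\sqrt n$,
whether or not the true distribution is isotonic. We give a short,
self-contained proof of this theorem and of its version for general stacked
estimators. The cross-validation criterion is uniformly within $4/(n-1)$ of the
training loss. Consequently, for every sample, the squared $\ell_2$-distance
from the stacked estimator to the empirical one is at most $8/(n-1)$. The
argument covers both of Stone's loss functions and never computes the weight.
It also gives a finite-sample risk bound that is uniform over all distributions.
\end{abstract}

\section{Introduction}

This note concerns the main theorem of \citet{P}, on stacked estimation of a
probability mass function (p.m.f.) over a countable partially ordered set.
The estimator has two origins. One is the discrete Grenander estimator, studied
on the integers by \citet{JW} and on countable pre-ordered sets by \citet{AP}.
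The other is the proposal of \citet{Stone} to shrink the empirical distribution
towards a fixed p.m.f.\ by a cross-validated amount. \citet{P22} combined them
in one dimension with a least-squares criterion. \citet{P} treated partial
orders and Stone's $L_1$ and $L_2$ losses.

The only earlier proof of the theorem known to us is that of \citet{P}. It first
finds closed formulas for the two weights. It then splits their ingredients into
seven terms and studies each asymptotically. This relies on a convergence
theorem for the vector of leave-one-out fitted values, adapted from \citet{P22}.
That theorem needs a domination condition, which is checked with the Minimum
Lower Sets algorithm.

We instead compare the cross-validation criterion with the training loss. That
the two are close for a stable procedure is a standard idea in learning theory,
cf.\ \citet{KR} and \citet{BE}. Bounds of order $1/n$ on the effect of deleting
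an observation also occur in \citet{P22,P}, where they control the numerator of
the weight. From \citet{P} we retain the hypotheses on the constrained
estimator and, for the $\ell_1$-rate only, the distinction between the well- and
mis-specified cases.

The facts we need about isotonic regression are of a known kind, cf.\
\citet{RWD} and, for contraction in $\ell_\infty$, \citet{YB} and \citet{PS}. We
derive them from a single inequality, which we prove directly. Its form comes
from the complete contractions of \citet{BC}. For monotone functions on an
interval it is contained in Theorem 3.1 of \citet{NS}.

\subsection{Notation}

Let $\cS=\{s_0,s_1,\dots\}$ be finite or countable, and identify $s_j$ with $j$.
Write $\cP$ for the set of p.m.f.s on $\cS$, $\bm e_j$ for the point mass at $j$,
$\bm 1_A$ for the indicator of $A\subseteq\cS$, and $a_+=\max(a,0)$. The norm of
$\ell_k$ is $\|\cdot\|_k$; it is nonincreasing in $k$. The inner product of
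$\ell_2$ is $\langle\cdot,\cdot\rangle$. Inequalities between vectors are
coordinatewise.

We observe $n\ge2$ independent draws from $\bm p\in\cP$, with vector of counts
$\bm x$. The empirical estimator and its leave-one-out versions are
\[
\ph=\frac{\bm x}{n},\qquad \pj=\frac{\bm x-\bm e_j}{n-1}\quad(x_j>0).
\]

Let $\preceq$ be a partial order on $\cS$, such as reachability in a directed
acyclic graph. A vector $\bm f$ is \emph{isotonic} if $i\preceq j$ implies
$f_i\le f_j$, and $U$ is an \emph{upper set} if $\bm 1_U$ is isotonic. The
isotonic vectors in $\ell_2$ form a closed convex cone $\cF$. Put
$\cP^{is}=\cP\cap\cF$. For $\bm f\in\cP$, let $\Pi^{is}(\bm f)$ be the point of
$\cP^{is}$ nearest to $\bm f$ in $\ell_2$.

The setting of \citet{P} presupposes that there is an isotonic p.m.f.\ $\bm q$
with support $\cS$. Then at most $1/q_i$ points lie above $i$, so
\begin{equation}\label{fin}
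\{j: i\preceq j\}\ \text{ is finite for every } i\in\cS .
\end{equation}
We keep this convention whenever $\Pi^{is}$ appears, and we show that it makes
$\Pi^{is}$ well defined. It holds for all finite graphs and for decreasing
p.m.f.s on $\mathbb N^d$. It costs no generality, because the theorem is false
without it (Remark~\ref{rem:fin}).

\subsection{Statement of the problem}

Given a map $\Pi:\cP\to\cP$, put
$\Phi_\beta(\bm f)=\beta\,\Pi(\bm f)+(1-\beta)\bm f$ for $0\le\beta\le1$. Let $L$
be one of the losses
\[
L_1(\bm e_j,\bm f)=\|\bm e_j-\bm f\|_1,\qquad
L_2(\bm e_j,\bm f)=\|\bm e_j-\bm f\|_2^2 .
\]
(For sums stopped at the largest observed index, see Remark~\ref{rem:trunc}.)
The \emph{stacked estimator} is $\est=\Phi_{\bh}(\ph)$, where $\bh$ is any
minimiser over $[0,1]$ of
\[
\CV(\beta)=\sum_{j:\,x_j>0}\hat p_{n,j}\,L\big(\bm e_j,\Phi_\beta(\pj)\big).
\]
For $\Pi=\Pi^{is}$ it is the \emph{Grenander--Stone estimator}. The task is to
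show that $\est$ converges to $\bm p$ at the rate of $\ph$, although $\Pi(\ph)$
need not converge to $\bm p$ at all.

\subsection{Contribution of the paper}

We reprove Theorem 3 (general $\Pi$) and Theorem 5 ($\Pi=\Pi^{is}$) of
\citet{P}. The new ingredient is the deterministic bound of
Theorem~\ref{thm:key}. It replaces the formulas for the weights, their
asymptotic analysis, and the convergence theorem for leave-one-out fits. Two of
the five hypotheses of the general theorem become unnecessary, and the
$\ell_2$-rate becomes uniform in $\bm p$. Beyond elementary inequalities and
integration, we use only the strong law of large numbers and the basic
properties of projection onto a closed convex set in Hilbert space.

\subsection{Organisation of the paper}

Section~\ref{sec:mix} states the deterministic bound, and Section~\ref{sec:cons}
states the two convergence theorems. Section~\ref{sec:disc} is a brief
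discussion. All proofs are in the supplementary material that follows it.

\section{A bound on the mixture parameter}\label{sec:mix}

\begin{assumption}\label{ass}
The map $\Pi:\cP\to\cP$ satisfies the following.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\|\Pi(\bm f)-\Pi(\bm h)\|_\infty\le\|\bm f-\bm h\|_\infty$ for all
$\bm f,\bm h\in\cP$.
\item $\langle\Pi(\bm f),\bm f-\Pi(\bm f)\rangle=0$ for all $\bm f\in\cP$.
\item If $\Pi(\bm p)=\bm p$ and $\sum_j\sqrt{p_j}<\infty$, then
$n^{1/2}\|\Pi(\ph)-\bm p\|_1=O_p(1)$.
\end{enumerate}
\end{assumption}

These conditions are contained in items (ii), (iii) and (v) of Assumption 2 in
\citet{P}. We use (A2) only for the loss $L_1$, and (A3) only for the rate in
$\ell_1$. Write $\bm r_n=\ph-\Pi(\ph)$, so that
$\Phi_\beta(\ph)=\ph-\beta\bm r_n$.

\begin{theorem}\label{thm:key}
Under \textup{(A1)} and \textup{(A2)}, for either loss and every sample of size
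$n\ge2$,
\[
\|\est-\ph\|_2^2=\bh^2\,\|\bm r_n\|_2^2\le\frac{8}{n-1}.
\]
\end{theorem}

\section{Consistency and rate of convergence}\label{sec:cons}

We state the result for a general map first.

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass}, for every $\bm p\in\cP$ and either loss:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|\est-\bm p\|_k\to0$ almost surely for $1\le k\le\infty$;
\item $n^{1/2}\|\est-\bm p\|_k=O_p(1)$ for $2\le k\le\infty$, and in fact
$\mathbb E\|\est-\bm p\|_k^2\le15/(n-1)$;
\item $n^{1/2}\|\est-\bm p\|_1=O_p(1)$ if $\sum_j\sqrt{p_j}<\infty$.
\end{enumerate}
\end{theorem}

Next comes the isotonic case. The original theorem also asserts that $\Pi^{is}$
has all five properties assumed in \citet{P}, so we include them.

\begin{theorem}\label{thm:GS}
For every $\bm p\in\cP$, isotonic or not, and either loss, the Grenander--Stone
estimator satisfies \textup{(a)}, \textup{(b)} and \textup{(c)}. Moreover,
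$\Pi=\Pi^{is}$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item It is continuous in $\ell_2$.
\item It satisfies \textup{(A1)}.
\item It satisfies \textup{(A2)}, and $\langle\bm f,\bm f-\Pi(\bm f)\rangle\ge0$
for $\bm f\in\cP$.
\item $\frac{n-1}{n}\Pi(\pj)\le\Pi(\ph)$ whenever $x_j>0$.
\item It satisfies \textup{(A3)}, and if $\Pi(\bm p)=\bm p$, then
$n^{1/2}\|\Pi(\ph)-\bm p\|_k=O_p(1)$ for $2\le k\le\infty$.
\end{enumerate}
\end{theorem}

\section{Discussion and future directions}\label{sec:disc}

The two losses work for the same reason. Along the segment from $\ph$ to
$\Pi(\ph)$, the training loss rises by at least the squared distance travelled,
while leaving out one observation changes it by only $O(1/n)$. The loss $L_1$ is
not a proper scoring rule, but (A2) gives it this growth on that segment.

The partial order plays no part in Theorem~\ref{thm:key}, so the method may suit
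other shape constraints. If $\Pi$ is nonexpansive in $\ell_2$ rather than in
$\ell_\infty$, the same proof gives the constant $8\sqrt2$, because
$\|\ph-\bm e_j\|_2\le\sqrt2$. We have not optimised the constants. Nor do we
address the limit law of $\est$ for isotonic $\bm p$, which \citet{P} left open.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Proofs of all results}

We begin with the one lemma that involves the order. It is used only for
Theorem~\ref{thm:GS}. Let $\bm f^*$ be the projection of $\bm f\in\ell_2$ onto
$\cF$. As for any closed convex cone, the map $\bm f\mapsto\bm f^*$ is
nonexpansive in $\ell_2$ and positively homogeneous, and
\begin{equation}\label{vi}
\langle\bm f-\bm f^*,\bm w-\bm f^*\rangle\le0\qquad\text{for all }\bm w\in\cF .
\end{equation}

\begin{lemma}\label{lem}
For all $\bm f,\bm h\in\ell_2$ and $c\ge0$,
\begin{equation}\label{cc}
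\sum_j(f^*_j-h^*_j-c)_+\le\sum_j(f_j-h_j-c)_+ .
\end{equation}
Hence $\bm f\mapsto\bm f^*$ preserves coordinatewise order and is nonexpansive in
$\ell_1$ and $\ell_\infty$. Under \eqref{fin}, it maps $\cP$ into $\cP$.
\end{lemma}

\begin{proof}
By monotone convergence we may take $c>0$. The set $A=\{j:f^*_j-h^*_j>c\}$ is
then finite, and we may assume it is nonempty. Put
$\varepsilon=\min_{j\in A}(f^*_j-h^*_j-c)>0$. The vectors
$\bm f^*-\varepsilon\bm 1_A$ and $\bm h^*+\varepsilon\bm 1_A$ are isotonic. Indeed,
for $i\preceq j$ there is only one case to check for each:
\begin{align*}
i\notin A,\ j\in A:&\qquad f^*_i\le h^*_i+c\le h^*_j+c\le f^*_j-\varepsilon,\\
i\in A,\ j\notin A:&\qquad h^*_i+\varepsilon\le f^*_i-c\le f^*_j-c\le h^*_j .
\end{align*}
Inserting them in \eqref{vi}, for $\bm f$ and $\bm h$ respectively, gives
$\sum_Af^*_j\le\sum_Af_j$ and $\sum_Ah^*_j\ge\sum_Ah_j$. Thus
$\sum_A(f^*_j-h^*_j-c)\le\sum_A(f_j-h_j-c)$, which implies \eqref{cc}.

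With $c=0$, \eqref{cc} shows that $\bm f\le\bm h$ implies $\bm f^*\le\bm h^*$.
Applied to both $(\bm f,\bm h)$ and $(\bm h,\bm f)$, it gives nonexpansiveness in
$\ell_1$ when $c=0$, and in $\ell_\infty$ when $c=\|\bm f-\bm h\|_\infty$.

Let $\bm f\in\cP$. Comparison with $\bm h=\bm0$ gives $\bm f^*\ge\bm0$ and
$\sum_jf^*_j\le1$. For a finite upper set $U$, the choice $\bm w=\bm f^*+\bm 1_U$
in \eqref{vi} gives
\begin{equation}\label{up}
\sum_{j\in U}f^*_j\ge\sum_{j\in U}f_j .
\end{equation}
By \eqref{fin}, every finite set lies in such a $U$. Hence $\sum_jf_j^*\ge1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:key}]
For $\bm f\in\cP$,
\begin{equation}\label{loss}
L_1(\bm e_j,\bm f)=2-2f_j,\qquad L_2(\bm e_j,\bm f)=1-2f_j+\|\bm f\|_2^2 .
\end{equation}
Both are $4$-Lipschitz on $\cP$ in the $\ell_\infty$-norm, since
$|\langle\bm f+\bm h,\bm f-\bm h\rangle|\le2\|\bm f-\bm h\|_\infty$ there. By (A1),
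$\Phi_\beta$ is $1$-Lipschitz in that norm. Also,
$\pj-\ph=(\ph-\bm e_j)/(n-1)$ has $\ell_\infty$-norm at most $1/(n-1)$. So the
training loss $R(\beta)=\sum_j\hat p_{n,j}L(\bm e_j,\Phi_\beta(\ph))$ satisfies
\begin{equation}\label{stab}
|\CV(\beta)-R(\beta)|\le\frac4{n-1}\qquad(0\le\beta\le1).
\end{equation}
Since $\CV(\bh)\le\CV(0)$, it follows that $R(\bh)-R(0)\le8/(n-1)$.

On the other hand, substituting $\ph-\beta\bm r_n$ in \eqref{loss} gives
\begin{equation}\label{growth}
R(\beta)-R(0)=
\begin{cases}
2\beta\langle\ph,\bm r_n\rangle=2\beta\|\bm r_n\|_2^2&\text{for $L_1$, by (A2)},\\
\beta^2\|\bm r_n\|_2^2&\text{for $L_2$}.
\end{cases}
\end{equation}
In both cases this is at least $\beta^2\|\bm r_n\|_2^2$. Take $\beta=\bh$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gen}]
(a) By the strong law, almost surely $\ph\to\bm p$ in every coordinate. By
Theorem~\ref{thm:key}, the same is true of $\est$. For $\bm f\in\cP$ we have
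$\|\bm f-\bm p\|_k\le\|\bm f-\bm p\|_1=2\sum_j(p_j-f_j)_+$, and the $j$th term is at
most $p_j$. By dominated convergence (Scheff\'e's argument), both $\ph$ and $\est$
converge to $\bm p$ almost surely in every $\ell_k$.

(b) Each $\hat p_{n,j}$ has mean $p_j$ and variance at most $p_j/n$. Therefore
\begin{equation}\label{emp}
\mathbb E\|\ph-\bm p\|_2^2\le\frac1n,\qquad
\mathbb E\|\ph-\bm p\|_1\le\frac1{\sqrt n}\sum_j\sqrt{p_j}.
\end{equation}
Theorem~\ref{thm:key} and Minkowski's inequality give
$\mathbb E\|\est-\bm p\|_2^2\le(1+\sqrt8)^2/(n-1)\le15/(n-1)$. Now use
$\|\cdot\|_k\le\|\cdot\|_2$ and Markov's inequality.

(c) By \eqref{emp}, $\|\ph-\bm p\|_1=O_p(n^{-1/2})$. If $\Pi(\bm p)=\bm p$, then
$\Pi(\ph)$ has the same rate by (A3), and so does the convex combination $\est$.
If $\Pi(\bm p)\ne\bm p$, then (A1) and the convergence of $\ph$ give, almost surely,
$\|\bm r_n\|_2\ge\|\bm r_n\|_\infty\to\|\bm p-\Pi(\bm p)\|_\infty>0$.
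Theorem~\ref{thm:key} then yields
$\|\est-\ph\|_1\le2\bh=O(n^{-1/2})$ almost surely, and (c) follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:GS}]
For $\bm f\in\cP$, Lemma~\ref{lem} gives $\bm f^*\in\cP^{is}\subseteq\cF$. So
$\Pi^{is}(\bm f)$ exists, is unique, and equals $\bm f^*$.

Properties (i) and (ii) follow from nonexpansiveness in $\ell_2$ and
$\ell_\infty$. Taking $\bm w=\bm0$ and $\bm w=2\bm f^*$ in \eqref{vi} gives (A2).
Hence $\langle\bm f,\bm f-\bm f^*\rangle=\|\bm f-\bm f^*\|_2^2$, which proves (iii).
Property (iv) follows from $\frac{n-1}n\pj\le\ph$, order preservation and
homogeneity. If $\bm p^*=\bm p$, then $\|\Pi(\ph)-\bm p\|_k\le\|\ph-\bm p\|_k$ for
$k=1,2$, so \eqref{emp} gives (v). In particular Assumption~\ref{ass} holds, and
Theorem~\ref{thm:gen} applies.
\end{proof}

\section*{Remarks on the original formulation}

The proofs above do not depend on these remarks. The first two concern
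conventions of \citet{P}. The third recovers a by-product of the original proof.

\begin{remark}[Condition \eqref{fin} is necessary]\label{rem:fin}
If infinitely many points lie above $i$, every isotonic p.m.f.\ vanishes at $i$.
Then $\bm g=\Pi^{is}(\bm e_i)$ either does not exist or satisfies
$\langle\bm g,\bm e_i-\bm g\rangle=-\|\bm g\|_2^2<0$, contrary to (iii).

Consistency can fail too. Let $1\preceq2\preceq\cdots$, with $0$ incomparable to
the other points, so that $\cP^{is}=\{\bm e_0\}$. Take $p_j=2^{-j-1}$ and the loss
$L_1$. Then $R(1)-R(0)\to2(\|\bm p\|_2^2-p_0)=-1/3$ almost surely. By
\eqref{stab}, the affine function $\CV$ is eventually strictly decreasing, and
then $\est=\bm e_0$.
\end{remark}

\begin{remark}[Truncated sums]\label{rem:trunc}
\citet{P} writes sums over $W_n=\{0,\dots,t_n\}$, where $t_n$ is the largest
observed index, and treats them as full norms. By \eqref{up} this is exact for
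$\Pi^{is}$ when $W_n$ is an upper set, as for decreasing p.m.f.s on $\mathbb N$.
In general there are two other readings. Consistency and both rates hold under
each.

First, the regression itself may be computed on the finite ordered set $W_n$.
Then \eqref{fin} is not needed for $\cS$. Theorem~\ref{thm:key}, applied on $W_n$,
gives (a) and (b) as before. The sets $W_n$ increase almost surely to a nonrandom
set $W$. If $\bm p$ is isotonic on $W$, Lemma~\ref{lem} on $W_n$ gives
$\|\est-\bm p\|_1\le\|\ph-\bm p\|_1$. Otherwise $p_i>p_j$ for some $i\preceq j$ in
$W$, and eventually $r_{n,i}-r_{n,j}\ge\hat p_{n,i}-\hat p_{n,j}\to p_i-p_j$. So
$\liminf\|\bm r_n\|_2>0$, and (c) follows as before.

Second, $\Pi$ may act on all of $\cS$, with the weights defined by the formulas
in Theorem 1 of \citet{P}. The $L_1$ formula tests the sign of
$\sum_jx_j(\pj-\Pi(\pj))_j$, so by \eqref{loss} it minimises our $\CV$. The $L_2$
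formula minimises the truncated criterion. For that criterion, the proof of
Theorem~\ref{thm:key} gives $\bh^2\sum_{j\in W_n}r_{n,j}^2\le8/(n-1)$. If
$\Pi(\bm p)\ne\bm p$, some $j$ has $p_j>\Pi(\bm p)_j$ and eventually lies in $W_n$.
Hence $\|\est-\ph\|_1\le2\bh=O(n^{-1/2})$ almost surely, which suffices. If
$\Pi(\bm p)=\bm p$, then $\est$ inherits consistency and the rates from $\ph$ and
$\Pi(\ph)$, by (A1), Scheff\'e's argument and property (v), which \citet{P}
assumes.
\end{remark}

\begin{remark}[The weight when $\Pi(\bm p)\ne\bm p$]
The confidence bands of \citet{P} use the fact that $n^{1/2}\bh\to0$ almost
surely in this case. To recover it, note that $D=\CV-R$ is a polynomial of degree
at most two. Thus $D'(0)=-3D(0)+4D(1/2)-D(1)$, with a symmetric formula at $1$.
As $D'$ is affine, \eqref{stab} gives $|D'|\le32/(n-1)$ on $[0,1]$. Therefore
\[
R(\bh)-R(0)\le D(0)-D(\bh)\le\frac{32\,\bh}{n-1}.
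\]
Since $\liminf\|\bm r_n\|_2>0$, \eqref{growth} shows that almost surely
$\bh=O(1/n)$ for $L_2$, and $\bh=0$ eventually for $L_1$.
\end{remark}

\end{document}
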